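# HIDDEN P-FUNCTIONS IN THE IMPLICIT COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Suppose that the problem

$$Ax+b\ge 0,\qquad x\ge m(x),\qquad (Ax+b)^T(x-m(x))=0,$$

with $m$ continuous, has for each $b$ a unique solution, which depends continuously on $b$. We ask whether $m$ can be replaced, without changing any solution, by a continuous mapping that satisfies Pang's P-function inequality and homeomorphism criterion. We prove that this is possible if and only if the feasible set contains no curve of a certain kind, called an absorbed sliding path. It is always possible for $n\le2$, and for $n=3$ when $m$ is convex or piecewise linear. It can be impossible for a Lipschitz $m$ with $n=3$, and for a convex piecewise linear $m$ with $n=4$. For piecewise linear $m$, not necessarily convex, the question is undecidable with $n=10$ and $A=I$.

**Key Words.** Implicit Complementarity, P-Function, Homeomorphism, Sliding Path, Undecidability

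## 1. INTRODUCTION

Let $A$ be a square matrix of order $n$, and let $m:R^n\to R^n$ be a mapping, called the *obstacle*. All obstacles in this paper are continuous. Put $g(x)=x-m(x)$. For $b\in R^n$, the implicit complementarity problem ICP$(A,b,m)$ asks for a vector $x$ with

$$Ax+b\ge0,\qquad g(x)\ge0,\qquad (Ax+b)^Tg(x)=0. \tag{1}$$

We call $(A,m)$ *well-posed* if (1) has exactly one solution for each $b$ and this solution is continuous in $b$.

Pang [13] gave two criteria for uniqueness. The first is the P-function inequality

$$\max_i\ (Ax-Ax')_i\,(g(x)-g(x'))_i>0\qquad\text{for all }x\ne x'. \tag{2}$$

The second uses a *P-splitting* $A=B-C$, in which $B$ is a P-matrix. Let $F(u)$ be the solution $x$ of the linear complementarity problem

$$\min(Bx+b-Cu,\ x-m(u))=0,$$

and let $G(u)=u-F(u)$. The zeros of $G$ are the solutions of (1). Theorem 3.9 of [13] gives conditions, for convex $m$, under which $G$ is a homeomorphism of $R^n$ for every $b$.

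Neither criterion is necessary. For $n=1$ and $A=1$, both fail for $g(x)=\min(x,1)$. Yet this problem has the same solutions as the one with $g(x)=x$, so the failure lies only in the description of the obstacle. Call two obstacles *equivalent* if, with the given $A$, they yield the same solutions of (1) for every $b$. Our question is the following.

*Does every well-posed problem have an equivalent obstacle that satisfies Pang's criteria?*

For affine $g$ the answer is yes, with the obstacle unchanged, by the theorem of Samelson, Thrall and Wesler [15]. The nonlinear converses known to us are of two kinds. Those of the first kind require uniqueness under shifts of the constant terms on both sides of the complementarity condition. See Moré [11] for P-functions, and Sznajder and Gowda [16] for the generalized linear complementarity problem of Cottle and Dantzig [4]. The second kind, due to Megiddo and Kojima [8], varies $b$ alone and characterizes unique solvability of a nonlinear complementarity problem by an associated mapping being a homeomorphism. Neither kind says whether a P-function inequality lies behind every well-posed problem, and we have not found this question in the literature. The topological equivalence of linear complementarity problems in [9] is a different relation, which need not preserve solutions.

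We show that the answer depends on a dynamical property of the feasible set, and that this property is the only obstruction. The situation resembles revealed preference theory. There a condition on pairs of points controls chains of points in dimension two (Rose [14]) but not in dimension three (Gale [5]). The chain-cost function in our proof follows the construction of Lyapunov functions from approximate orbits, which goes back to Conley [3]. Our counterexamples are modelled on the spiralling paths of the Skorokhod problem (Bernard and El Kharroubi [1]). Our undecidability proof rests on Hooper's theorem [7] and the standard affine coding of Turing machines (Moore [10], Blondel et al. [2]). Gamarnik and Katz [6] proved an undecidability result for the stability of Skorokhod problems.

Section 2 collects basic facts and defines sliding paths. Section 3 proves the characterization and applies it to the problems of Megiddo and Kojima. Section 4 determines the dimensions in which the obstruction first appears. Section 5 shows that no algorithm can detect it for piecewise linear obstacles.

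## 2. PRELIMINARY DISCUSSION

We write $N=\{1,\dots,n\}$, $e$ for the vector of ones, and $e_i$ for the unit vectors. Distances are measured in the maximum norm. An obstacle is *convex* if its components are. It is *piecewise linear* if it is continuous with finitely many affine pieces. We use the Brouwer degree (see [12, Ch. 6]) and invariance of domain.

**2.1. The Two Criteria.** Define

$$K=\{x: g(x)\ge0\},\qquad K_i=\{x\in K: g_i(x)=0\},\qquad \alpha(x)=\{i: x\in K_i\}.$$

A point $x$ solves (1) with $b=-Ax$ exactly when $x\in K$. It solves (1) with $b=e_i-Ax$ exactly when $x\in K_i$. Hence two obstacles are equivalent if and only if they have the same sets $K,K_1,\dots,K_n$.

**Proposition 2.1.** Fix a P-splitting. Then $G$ is bijective for every $b$ if and only if ICP$(A,b,m+y)$ has exactly one solution for all $b,y\in R^n$. In that case each $G$ is a homeomorphism and (2) holds.

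*Proof.* The equation $G(x)=y$ says that $\min(Ax+b-By,\ g(x)-y)=0$. This gives the equivalence. The solution of a P-matrix linear complementarity problem is continuous in its constant term, so $G$ is continuous. A continuous bijection of $R^n$ is a homeomorphism.

If $x\ne x'$ violate (2), then both solve ICP$(A,b,m+y)$ for $b=-\min(Ax,Ax')$ and $y=\min(g(x),g(x'))$. This last argument is the usual one for P-functions; cf. [11]. Q.E.D.

**Proposition 2.2.**

(i) If $(A,m)$ is well-posed, then $g(x)>0$ for some $x$, and $A$ is nonsingular.

(ii) If (2) holds and (1) is solvable for every $b$, then $(A,m)$ is well-posed.

*Proof.* (i) Choose $x\in K$ with $\alpha(x)$ of least cardinality. Then $\alpha(x')=\alpha(x)$ for all $x'\in K$ near $x$. Suppose that $i\in\alpha(x)$. For small $s>0$, the solution $x'$ for $b=-Ax-se_i$ is near $x$, so it lies in $K_i$. It therefore also solves the problem with $b=-Ax$, and $x'=x$. But then $Ax'+b=-se_i$, which is not nonnegative.

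Thus $g(x)>0$, and $K$ has interior points. By uniqueness $A$ is injective on $K$, so it is nonsingular.

(ii) By (2), the mapping $(x,b)\mapsto(\min(Ax+b,g(x)),\,b)$ is a continuous injection of $R^{2n}$ into itself. Its inverse is therefore continuous on its range. Evaluate the inverse at $(0,b)$. Q.E.D.

For piecewise linear $m$, unique solvability for all $b$ already implies well-posedness. Indeed, the graph of the solution is then a finite union of polyhedra, so the solution is affine on each of finitely many closed polyhedra that cover $R^n$.

**2.2. Sliding Paths.** Let $j\in N$. A *sliding path of index $j$*, or *$j$-path*, is a continuous curve $x:[t_0,t_1]\to K$, with $t_0<t_1$, such that

(3a) $(Ax(t))_j=t$;

(3b) for each $i\ne j$, $(Ax(t))_i$ is constant on every interval during which $x(t)\notin K_i$.

The path is *absorbed* if $x(t_1)\in K_j$. Equivalent obstacles have the same absorbed paths.

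For a well-posed problem we may use $Ax$ as the variable and $g\circ A^{-1}$ in place of $g$. We do so in all proofs below. Thus $A=I$, and with $l=-b$ problem (1) reads $\min(x-l,\ g(x))=0$. Denote its solution by $p(l)$. The mapping $p$ is continuous and fixes every point of $K$. Moreover $p(l)\ge l$, and $p(l)_i=l_i$ unless $p(l)\in K_i$.

Uniqueness for $l=\min(x,x')$ gives the following property.

(4) *For distinct $x,x'\in K$, there is an $i$ such that $x_i\ne x_i'$ and the point with the larger $i$-th coordinate is not in $K_i$.*

**Lemma 2.3.** Let $\gamma:K\to R^n_+$ be continuous, with $\gamma_i=0$ on $K_i$ for all $i$. Suppose that

$$\max_i\,(x-x')_i(\gamma(x)-\gamma(x'))_i>0$$

for any two distinct points $x,x'$ of a given $j$-path. Then $\gamma_j$ increases strictly along the path, which is therefore not absorbed.

*Proof.* Let $\beta\subseteq N\setminus\{j\}$ be such that the coordinates outside $\beta\cup\{j\}$ are constant along the path. We use induction on $|\beta|$. Let $T$ be the closed set of times at which $x(t)\in K_i$ for all $i\in\beta$.

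For two times in $T$, every product with $i\ne j$ vanishes. Hence $\gamma_j(x(t))$ increases strictly on $T$. If $\beta$ is empty, then $T$ is the whole interval and we are done.

Near a time outside $T$, some coordinate in $\beta$ is constant, and the induction hypothesis applies. So $\gamma_j(x(t))$ increases strictly on the closure of each component of the complement of $T$. Given $t<t'$, split $[t,t']$ at its first and last points in $T$, if there are any, and combine these two facts. Q.E.D.

**Corollary 2.4.** Let $y\in K$. Suppose that the inequality in (2) holds for any two distinct points of $K$ near $y$ that agree outside $\alpha(y)$. Then no absorbed path ends at $y$.

*Proof.* The index of such a path belongs to $\alpha(y)$. So the coordinates outside $\alpha(y)$ are constant on a final piece of the path. Apply Lemma 2.3 to that piece, with $\gamma=g$. Q.E.D.

## 3. EXISTENCE OF AN EQUIVALENT P-FUNCTION

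**Theorem 3.1.** Let $m$ be continuous, and fix any P-splitting of $A$. The following are equivalent.

(a) For some equivalent continuous obstacle, $G$ is a homeomorphism of $R^n$ for every $b$.

(b) Problem (1) is solvable for every $b$, and some equivalent continuous obstacle satisfies (2).

(c) The pair $(A,m)$ is well-posed and has no absorbed sliding path.

When these conditions hold we say that $(A,m)$ is *hidden P*. By the theorem, the choice of splitting is immaterial.

Proposition 2.1 shows that (a) implies (b). Proposition 2.2 and Lemma 2.3 show that (b) implies (c). In the next two subsections we assume (c) and prove (a).

**3.1. Local Construction.** Fix $j$. A continuous curve $\omega:[0,1]\to R^n$ is a *$\delta$-curve* if, for all $s\le s'$,

(5a) $\operatorname{dist}(\omega(s),K)\le\delta$;

(5b) $\omega_j(s')\ge\omega_j(s)-\delta$;

(5c) for $i\ne j$, $|\omega_i(s')-\omega_i(s)|\le\delta$ whenever $\operatorname{dist}(\omega,K_i)>\delta$ throughout $[s,s']$.

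Subarcs of $\delta$-curves are $\delta$-curves. A $\delta$-curve is also a $\delta'$-curve for every $\delta'>\delta$.

**Lemma 3.2.** Given a bounded set and $\varepsilon>0$, there is a $\delta>0$ with the following property. Every $\delta$-curve in the set whose $j$-th coordinate has oscillation at most $\delta$ has diameter less than $\varepsilon$.

*Proof.* We prove the following claim by induction on $|\beta|$, where $\beta\subseteq N\setminus\{j\}$. If $\omega^k$ are uniformly bounded $\delta_k$-curves with $\delta_k\to0$, and the oscillations of their coordinates outside $\beta$ tend to zero, then their diameters tend to zero. The case $\beta=\emptyset$ is trivial, and the case $\beta=N\setminus\{j\}$ is the lemma.

Suppose the claim fails for $\beta$. Along a subsequence, the diameters are at least some $\varepsilon>0$, and the coordinates outside $\beta$ converge uniformly to constants. By (4), at most one point $a$ of $K$ has these constants as its coordinates outside $\beta$ and lies in every $K_i$ with $i\in\beta$.

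Choose $z^k$ on $\omega^k$, at distance at least $\varepsilon/2$ from $a$ if $a$ exists. Along a further subsequence $z^k\to z\in K$, and $z\notin K_i$ for some $i\in\beta$. Take $r<\varepsilon/2$ with $\operatorname{dist}(z,K_i)>2r$. For large $k$, the curve $\omega^k$ has a subarc in the closed ball of radius $r$ about $z$ that joins $z^k$ to the boundary of the ball. Its diameter is at least $r/2$. By (5c), its $i$-th coordinate has oscillation at most $\delta_k$. This contradicts the claim for $\beta\setminus\{i\}$. Q.E.D.

**Lemma 3.3.** Let $y\in K_j$ and $\varepsilon>0$. For small $\delta$, no $\delta$-curve in the closed ball of radius $\varepsilon$ about $y$ starts on the boundary of the ball and ends at $y$.

*Proof.* Suppose that $\omega^k$ are such $\delta_k$-curves, with $\delta_k\to0$. By (5b), the oscillation of $\omega^k_j$ is at most $y_j-\omega_j^k(0)+2\delta_k$. By Lemma 3.2 there is therefore a $t_0<y_j$ with $\omega^k_j(0)<t_0$ for large $k$.

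For $t\in[t_0,y_j]$, let $s_k(t)$ be the last parameter at which $\omega^k_j=t$. This is increasing in $t$. Put $x^k(t)=\omega^k(s_k(t))$. On $[s_k(t),s_k(t')]$ the oscillation of $\omega^k_j$ is at most $t'-t+2\delta_k$. By Lemma 3.2, the diameter of this subarc is uniformly small when $t'-t$ is small and $k$ is large. The diagonal argument of Arzelà and Ascoli now gives a subsequence of $x^k$ that converges uniformly to a continuous curve $x$.

This curve lies in $K$, satisfies $x_j(t)=t$, and ends at $y$. Suppose that $x(t)\notin K_i$, where $i\ne j$. Then for large $k$, the subarcs corresponding to times near $t$ stay at a fixed positive distance from $K_i$. By (5c), $x_i$ is constant near $t$. So $x$ is an absorbed $j$-path, contrary to (c). Q.E.D.

A continuous function $\varphi:R^n\to[0,1]$ is a *$j$-barrier* if it has two properties. First, it vanishes on a neighborhood of $K_j$. Second, each $x\in K$ is the center of a cube on which $\varphi(z)$ is nondecreasing in $z_j$ and independent of $z_i$ for all $i\in\alpha(x)$.

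**Proposition 3.4.** For every open set $V\supseteq K_j$ there is a $j$-barrier $\varphi$ with $\operatorname{supp}(1-\varphi)\subseteq V$.

*Proof.* Fix $y\in K_j$, and take $\varepsilon\le1$ such that $V$ contains the closed ball of radius $\varepsilon$ about $y$. Consider polygonal curves made of finitely many oriented segments parallel to the axes. Given $\delta>0$, call a segment *free* in either of two cases:

- it has direction $+e_j$ and lies in the open $\delta$-neighborhood of $K$;
- it has direction $\pm e_i$, with $i\ne j$, and lies in the open $\delta$-neighborhood of $K_i$.

The cost of a curve is the total length of its segments that are not free. Let $d(z)$ be the infimum of the costs of curves from $z$ to $y$. Then $d$ is Lipschitz and $d(y)=0$. On the open cube of radius $\delta$ about any $x\in K$, the function $d$ is nondecreasing in $z_j$ and independent of $z_i$ for $i\in\alpha(x)\setminus\{j\}$.

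A curve that ends at $y$ and costs less than $\delta$ is a $2\delta$-curve. Indeed, each of its points is within $\delta$ of a free segment or of $y$, which gives (5a). Conditions (5b) and (5c) follow from the bound on the cost. By Lemma 3.3, we can therefore choose $\delta$ so that $d\ge\delta$ outside the open ball of radius $\varepsilon$ about $y$. The function

$$\varphi_y=\min\{1,\ (2d/\delta-1)^+\}$$

vanishes near $y$ and equals $1$ outside that ball.

Choose points $y\in K_j$, finitely many in each bounded set, so that the interiors of the zero sets of the $\varphi_y$ cover $K_j$. The locally finite product of these $\varphi_y$ is the required barrier. If $K_j$ is empty, take $\varphi=1$. Q.E.D.

Barriers of different indices need not be compatible where they overlap. The next proof avoids this difficulty by confining each new barrier to a region where the earlier ones do not depend on its coordinate.

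**Proposition 3.5.** There are continuous functions $u_j:R^n\to[0,1]$, $j\in N$, with zero sets $K_j$ and the following property. For each $x\in K$, the set $J=N\setminus\alpha(x)$ can be ordered so that, on a cube about $x$, each $u_j(z)$ with $j\in J$ is nondecreasing in $z_j$ and depends only on $z_j$ and the coordinates that precede $j$ in $J$.

*Proof.* Let $j(1),j(2),\dots$ run cyclically through $N$. We choose $j(k)$-barriers $\varphi^k$ inductively. Let $V_k$ consist of the points that are at distance less than $1/k$ from $K_{j(k)}$ and have a neighborhood on which $\varphi^1,\dots,\varphi^{k-1}$ are independent of $z_{j(k)}$. This set is open and contains $K_{j(k)}$. Choose $\varphi^k$ with $\operatorname{supp}(1-\varphi^k)\subseteq V_k$, and put

$$u_j=\sum_{k:\ j(k)=j}2^{-k}\varphi^k .$$

Then $u_j$ is continuous and vanishes on $K_j$. Near a point outside $K_j$, all but finitely many of the barriers in this sum are identically $1$. So $u_j$ is positive there.

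Let $x\in K$ and $j\in J$. Near $x$, the function $u_j$ is nondecreasing in $z_j$ and independent of $z_{\alpha(x)}$. Let $k_j$ be the largest $k$ with $j(k)=j$ and $x\in\operatorname{supp}(1-\varphi^k)$, and put $k_j=0$ if there is none. Near $x$, the function $u_j$ is a constant plus a combination of barriers $\varphi^k$ with $k\le k_j$.

If $k_j<k_i$, then $x\in V_{k_i}$, so $u_j$ is independent of $z_i$ near $x$. If $k_j=0$, then $u_j$ is constant near $x$. Now order $J$ by the numbers $k_j$, which can coincide only at zero. Q.E.D.

**3.2. Global Construction.** For $r=1,2,\dots$, choose $R_r$ larger than every coordinate of every point of $p([-r,r]^n)$. Then $R_r>r$. The set

$$C_r=\{x\in K:\ x\ge-re,\ \max_i x_i=R_r\}$$

is compact. Each $x\in C_r$ has an index $j$ with $x_j>r$ and $x\notin K_j$, since otherwise $x=p(\min(x,re))$. By compactness there is an $\varepsilon_r>0$ such that each $x\in C_r$ has an index $j$ with $x_j>r$ and $u_j(x)\ge\varepsilon_r$.

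Choose a positive, continuous, strictly increasing function $h$ on $R$ with $h(r)\varepsilon_r>r$ for all $r=1,2,\dots$. Define

$$\gamma_j(x)=h(x_j)u_j(x),\qquad \tilde g(z)=\gamma(p(z))+z-p(z). \tag{6}$$

The second formula is the extension of Megiddo and Kojima [8], with $p$ in place of the projection onto the orthant.

The vectors $\gamma(p(z))$ and $p(z)-z$ are nonnegative and complementary. Hence $\tilde g(z)\ge0$ if and only if $z\in K$, and $\tilde g=\gamma$ on $K$. The obstacle $z-\tilde g(z)$ is therefore equivalent to $m$. By Proposition 2.1, it remains to show that

$$H_{l,y}(z)=\min(z-l,\ \tilde g(z)-y)$$

has exactly one zero for all $l,y\in R^n$.

*Step 1: the degree is one.* The set $\Omega_r=\{z: z>-re,\ p(z)<R_re\}$ is open, and it is bounded because $z\le p(z)$. Every point lies in $\Omega_r$ for all large $r$.

Let $\|l\|,\|y\|<r$, and let $z$ be a zero of $H_{l,y}$ on the boundary of $\Omega_r$. Since $z\ge l>-re$, the point $x=p(z)$ belongs to $C_r$. So for some $j$ we have $x_j>r$ and $\gamma_j(x)>r$. Then $z_j=x_j>l_j$ and $\tilde g_j(z)>y_j$, a contradiction. Thus the degree of $H_{l,y}$ on $\Omega_r$ is defined and is the same for all such $l,y$.

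By Proposition 2.2 there is a point $l^0$ with $\tilde g(l^0)>0$. The only zero of $H_{l^0,0}$ is $l^0$, and near it $H_{l^0,0}(z)=z-l^0$. So the degree is one for all large $r$. It follows that every $H_{l,y}$ has a zero, and that the unique zero of each $H_{l,0}$ has index one.

*Step 2: uniqueness for $y\ge0$.* Let $x$ be a zero of $H=H_{l,y}$, where $y\ge0$. Then $x\in K$. Put $\alpha=\alpha(x)$ and $J=N\setminus\alpha$, and note that $y_\alpha=0$.

For $z$ near $x$, the point $p(z)$ is near $x$, so $p(z)_J=z_J$. Proposition 3.5 then gives $\tilde g_J(z)=\gamma_J(z)$. It also shows that, near $x$, each $H_j$ with $j\in J$ is strictly increasing in $z_j$ and depends only on $z_j$ and the preceding coordinates of $J$. Consider the homotopy

$$H^s_\alpha=H_\alpha,\qquad H^s_J(z)=(1-s)H_J(z)+s(z-x)_J,\qquad 0\le s\le1 .$$

Let $z$ be a zero of $H^s$ in a small fixed cube about $x$. Solving the equations indexed by $J$ in order gives $z_J=x_J$. Near $x$ we have $H^1=H_{l',0}$, where $l'_\alpha=l_\alpha$ and $l'_J=x_J$. Both $z$ and $x$ are zeros of this mapping, so $z=x$.

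Hence $x$ is an isolated zero of $H$, and its index equals that of $H_{l',0}$, which is one. By Step 1, $H$ has exactly one zero in $\Omega_r$ for each large $r$. It therefore has exactly one zero in $R^n$.

*Step 3: uniqueness for all $y$.* We show that $\tilde g$ satisfies (2). If two distinct points $x,x'\in K$ violated it, both would be zeros of $H_{l,y}$ with $l=\min(x,x')$ and $y=\min(\gamma(x),\gamma(x'))\ge0$. This contradicts Step 2.

Now let $z\ne z'$ be arbitrary, and put $x=p(z)$ and $x'=p(z')$. If $x=x'$, then $\tilde g(z)-\tilde g(z')=z-z'$, and the inequality holds. Otherwise, after exchanging the points if necessary, there is an $i$ with $x_i>x_i'$ and $\gamma_i(x)>\gamma_i(x')\ge0$. Then $x\notin K_i$, so

$$z_i=x_i>x_i'\ge z_i',\qquad \tilde g_i(z)=\gamma_i(x)>\gamma_i(x')\ge\tilde g_i(z').$$

Thus (2) holds, and every $H_{l,y}$ is injective. This completes the proof of Theorem 3.1. Q.E.D.

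**Corollary 3.6.** Let $f:R^n_+\to R^n$ be continuous, and suppose that $\min(y,\ f(y)+b)=0$ has exactly one solution $y\ge0$ for every $b$. The following are equivalent.

(i) There is a continuous $q:R^n_+\to R^n_+$ such that $q_i(y)=0$ exactly when $y_i=0$, and

$$\max_i\,(f(y)-f(y'))_i(q(y)-q(y'))_i>0\qquad\text{for all }y\ne y'.$$

(ii) For no $j$ is there a continuous curve $y:[t_0,t_1]\to R^n_+$, with $t_0<t_1$, such that $f_j(y(t))=t$, $y_j(t_1)=0$, and each $f_i(y(t))$ with $i\ne j$ is constant on every interval where $y_i(t)>0$.

*Proof.* By [8], the mapping $z\mapsto f(z^+)+\min(z,0)$ is a homeomorphism of $R^n$. Take its inverse as $g$, with $A=I$. The resulting problem has $p(l)=f(g(l)^+)$, so it is well-posed. Its absorbed paths are the images under $f$ of the curves in (ii).

If (ii) holds, take $q=\tilde g\circ f$, with $\tilde g$ as in (6). If (i) holds, apply Lemma 2.3 with $\gamma=q\circ g$. Q.E.D.

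## 4. PROBLEMS OF SMALL ORDER

**4.1. When No Path Is Absorbed.**

**Theorem 4.1.** A well-posed pair $(A,m)$ is hidden P in each of the following cases.

(i) $|\alpha(y)|\le2$ for all $y\in K$. This holds in particular if $n\le2$.

(ii) $|\alpha(y)|\le3$ for all $y\in K$, and $m$ is convex or piecewise linear. The first condition holds in particular if $n\le3$.

(iii) $m$ is continuously differentiable, and for each $y\in K$ the principal submatrix of $(I-Dm(y))A^{-1}$ indexed by $\alpha(y)$ is a P-matrix.

*Proof.* A continuously differentiable mapping whose Jacobian at a point is a P-matrix is a P-function near that point. So (iii) follows from Corollary 2.4.

For the other cases, suppose that an absorbed $j$-path ends at $y$. Translate so that $y=0$. After shortening the path, its coordinates outside $\alpha(y)$ vanish, and we work in the subspace where they do. Comparing a point with $0$ in (4) gives the following.

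(7) If $x\in K$, $x\ne0$ and $x_j\le0$, then $x_i>0$ and $x\notin K_i$ for some $i\in\alpha(y)\setminus\{j\}$.

This excludes $|\alpha(y)|=1$. If $\alpha(y)=\{i,j\}$, then for $t<0$ the path avoids $K_i$ and has $x_i>0$. So $x_i$ is a positive constant, which contradicts $x(t)\to0$. This proves (i).

Now let $\alpha(y)=\{1,2,3\}$ and $j=3$. By (7), for $t<0$ the path avoids $K_1\cap K_2$, has $x_2>0$ on $K_1$, and has $x_1>0$ on $K_2$. If it eventually avoided $K_1$, then $x_1$ would eventually vanish, and the preceding argument would apply to $x_2$. The same holds with the indices exchanged.

So there are times $t_1<t_2<\cdots<0$ with $x(t_k)\in K_1$ for odd $k$ and $x(t_k)\in K_2$ for even $k$, where $t_{k+1}$ is the first time after $t_k$ in the other set. They tend to $0$, because the path avoids $K_1\cap K_2$ for $t<0$. For odd $k$, let $s_k$ be the last time in $[t_k,t_{k+1})$ at which the path is in $K_1$. Then $x_2$ is a positive constant on $[t_k,t_{k+1}]$, and $x_1$ is constant on $[s_k,t_{k+2}]$.

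Suppose that $m$ is convex, so that $K$ is convex. For odd $k$, the segment from $x(s_k)$ to $x(t_{k+2})$ contains a point $z\in K$ that agrees with $x(t_{k+1})\in K_2$ in the first and third coordinates. By (4), $z_2\ge x_2(t_{k+1})=x_2(s_k)$. Hence $x_2(t_{k+2})\ge x_2(t_k)>0$ for all odd $k$, which contradicts $x(t)\to0$.

Suppose that $m$ is piecewise linear. Near $0$, the sets $K$ and $K_i$ agree with closed cones. We replace them by these cones, for which (4) and (7) persist by scaling. Put $z^k=x(t_k)/|t_k|$, so that $z^k_3=-1$.

For odd $k$ we have $z^k\in K_1$, $z^{k+1}\in K_2$ and $z_2^{k+1}>z_2^k$. So (4) forces $z^{k+1}_1>z^k_1$. The same argument applies to even $k$ with the indices exchanged. Thus both $z^k_1$ and $z^k_2$ increase.

If both are bounded, then $z^k$ converges to a point of $K_1\cap K_2$ with third coordinate $-1$, contrary to (7). Otherwise we may assume by symmetry that $z_2^k\to\infty$. For odd $k$, the points $x(s_k)\in K_1$ and $x(t_{k+1})\in K_2$ have the same first two coordinates. Their third coordinates are at most $|t_k|=x_2(s_k)/z_2^k$ in absolute value. Dividing by $\|x(s_k)\|$ and passing to a subsequence, we obtain a nonzero point of $K_1\cap K_2$ with third coordinate $0$. This also contradicts (7). Q.E.D.

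**4.2. Counterexamples.** Both bounds in Theorem 4.1 are sharp. In the rest of the paper $A=I$, and we write $t$ for the last coordinate $x_n$. Our first example is a generalized linear complementarity problem.

**Theorem 4.2.** Let $n=4$. With the convention $x_0=x_3$, define

$$m_i(x)=\max(-x_{i-1}-3t,\ -7x_{i-1}-11t)\quad(i=1,2,3),\qquad m_4(x)=-\tfrac5{23}(x_1+x_2+x_3).$$

Then $(I,m)$ is well-posed but not hidden P.

*Proof.* Fix $l$. For given $t$, the first three conditions read $x_i=\max(l_i,m_i)$. Each right-hand side is continuous and nonincreasing in $x_{i-1}$. So is the composite of the three, which therefore has exactly one fixed point. This defines $x_1(t),x_2(t),x_3(t)$, which are continuous and piecewise linear.

The sign of $g_4$ along this curve is that of

$$\psi(t)=x_1(t)+x_2(t)+x_3(t)+\tfrac{23}5t .$$

Adding the inequalities $x_i+x_{i-1}+3t\ge0$ gives $\psi(t)\ge t/10$. So $\psi>0$ for $t>0$. We show that $\psi$ passes from negative to positive values at each of its zeros.

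Suppose that $\psi(t)=0$ with $t=-\tau<0$. If $x_1=-7x_3+11\tau$, then $x_1+x_3\ge3\tau$ gives $x_1\ge5\tau/3$. Since $x_2+x_3\ge3\tau$, we get $\psi\ge(\frac{14}3-\frac{23}5)\tau>0$, a contradiction. The same holds for the other indices. Hence, near $t$, each $x_i$ equals either $l_i$ or $-x_{i-1}-3t$. According as the second alternative holds for $0,1,2$ or $3$ indices, the sum $x_1+x_2+x_3$ has slope $0,-3,-3$ or $-9/2$. So $\psi$ has slope at least $1/10$ near $t$.

Suppose that $\psi(0)=0$. The three added inequalities are then equalities, so $x_1(0)=x_2(0)=x_3(0)=0$. By continuity, for $t=-\tau$ with small $\tau>0$, each $x_i$ equals $0$ or $m_i$. If $x_3=0$, then $x_1=11\tau$, so $m_2<0$ and $x_2\le0$. This forces $x_3\ge11\tau$, a contradiction. By symmetry, $x_i=m_i$ for all three indices. The unique solution of these equations is $x_i=3\tau/2$, and then $\psi=-\tau/10<0$.

Therefore $\psi$ has at most one zero $t^*$. The last condition has the unique solution $t=\max(l_4,t^*)$, or $t=l_4$ if there is no zero. Since $m$ is piecewise linear, the problem is well-posed.

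Now consider the curve

$$x(t)=\big(\max(-1-3t,\ -7-11t),\ 2,\ 1,\ t\big),\qquad -1\le t\le-\tfrac12 .$$

Along it we have $x_1=m_1$, $m_2\le\max(1,7+10t)\le2$, $m_3\le1$, and $x_1+x_2+x_3+\frac{23}5t\ge2+\frac85t>0$. So it is a $4$-path lying in $K_1$. It runs from $(4,2,1,-1)$ to $\frac12(1,4,2,-1)$.

The problem is invariant under positive scaling and under cyclic permutation of the first three coordinates. Joining successive scaled and permuted copies of the curve gives a $4$-path on $[-1,0]$ that ends at $0\in K_4$. Q.E.D.

Thus the homeomorphism criterion of [13] fails, for every fixed P-splitting, for every continuous description of this convex problem.

The remaining examples come from one construction. Write $x=(\xi,t)$, and partition the $n-1$ coordinates of $\xi$ into blocks. Let $\mu:R^n\to R^{n-1}_+$ be continuous and satisfy the following conditions.

(8a) For each block $\beta$, $\mu_\beta$ is independent of $\xi_\beta$.

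(8b) At each point, $\mu_\beta\ne0$ for at most one block $\beta$.

(8c) If $\xi\ge0$ and $\mu_\beta(\xi,t)\ne0$, then $t+\sum_{k\notin\beta}\xi_k>0$.

Define the obstacle by

$$g_k=\xi_k-\mu_k\quad(k<n),\qquad g_n=t+\sum_{k<n}(\xi_k-\mu_k). \tag{9}$$

**Lemma 4.3.** The problem defined by (9) is well-posed, and $g$ is a homeomorphism of $R^n$.

*Proof.* By (8a) and (8b), changing $\xi$ only in coordinates where $\mu(\xi,t)$ is nonzero leaves $\mu(\xi,t)$ unchanged.

Write $l=(\lambda,l_n)$. For fixed $t$, the first $n-1$ conditions read $\xi=\max(\lambda,\mu(\xi,t))$. A solution differs from $\lambda^+$ only where $\mu(\xi,t)\ne0$. The vector $\max(\lambda,\mu(\lambda^+,t))$ differs from $\lambda^+$ only where $\mu(\lambda^+,t)\ne0$. By the first remark, this vector is the unique solution.

If $\mu(\lambda^+,t)=0$, then $g_n=t+e^T\lambda^+$ at this solution. Otherwise both $g_n$ and $t+e^T\lambda^+$ are positive, by (8c). Hence $t=\max(l_n,-e^T\lambda^+)$, and the solution is unique and continuous.

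The first remark also shows that $g$ has the continuous inverse $(\eta,\eta_n)\mapsto(\eta+\mu(\eta,t),\,t)$, where $t=\eta_n-e^T\eta$. Q.E.D.

We shall use the following *tent move*. Suppose that, during some time interval, $\mu_k$ rises continuously from $0$ to a height $M$ and then falls back to $0$. Then $\xi_k$ can pass from any $v\in[0,M]$ to any $v'\in[0,M]$ in accordance with (3b). It follows $\max(v,\mu_k)$ up to the peak and $\max(v',\mu_k)$ afterwards.

**Theorem 4.4.** For $n=3$ there is a Lipschitz obstacle $m$ such that $(I,m)$ is well-posed but not hidden P.

*Proof.* For $T=2^{-k}$, $k\ge0$, take the symmetric tent function of height $4T$ supported on $[-T,-T/2]$. Let $\theta_1$ be the sum of the tents with $k$ even, and $\theta_2$ the sum of those with $k$ odd. Both are Lipschitz. The functions

$$\mu_1=\min\{\theta_1(t),\,4(\xi_2+t)^+\},\qquad \mu_2=\min\{\theta_2(t),\,4(\xi_1+t)^+\}$$

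satisfy (8a)–(8c) with singleton blocks.

Start at $(4,2,-1)$. On $[-T,-T/2]$, keep one coordinate equal to $2T$. The function $\mu$ of the other coordinate is then the full tent, so a tent move takes that coordinate from $4T$ to $T$. Throughout, $g_3\ge t+2T>0$. The coordinates exchange roles on the next interval. We obtain a $3$-path that ends at $0\in K_3$. Q.E.D.

*Remark.* By Lemma 4.3, this example is also a uniquely solvable nonlinear complementarity problem, with $f=g^{-1}$. So the conditions of Corollary 3.6 can fail on $R^3_+$.

## 5. UNDECIDABILITY

For piecewise linear data with rational coefficients, well-posedness and condition (2) are first-order statements about the real numbers. Both are therefore decidable. The hidden P property is not.

**Theorem 5.1.** No algorithm decides whether $(I,m)$ is hidden P, given a piecewise linear obstacle $m:R^{10}\to R^{10}$ with rational coefficients for which $(I,m)$ is well-posed.

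For $Q\subseteq R^2\times R^2$, a *chain* in $Q$ is an infinite sequence $u^1,u^2,\dots$ with $(u^k,u^{k+1})\in Q$ for all $k$. The following lemma is a standard form of Hooper's theorem.

**Lemma 5.2.** It is undecidable whether a given nonempty finite union $Q$ of rational polytopes in $[0,1]^2\times[0,1]^2$ has a chain.

*Proof.* Hooper [7] proved that it is undecidable whether a Turing machine has a configuration, with arbitrary infinite tape content, from which it never halts.

For the tape symbols $a=0,\dots,q-1$, put $f_a(v)=(v+2a)/(2q)$. These mappings send $[0,1]$ onto disjoint subintervals of $[0,1]$. Define mappings $E_s$ for the states in the same way. To an instruction that reads $a$ in state $s$, writes $a'$, enters $s'$ and moves right, assign the polytope

$$\{((E_sv,\ f_aw),\ (E_{s'}f_{a'}v,\ w)):\ v,w\in[0,1]\}.$$

If the instruction moves left instead, assign for each symbol $c$ the polytope

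$$\{((E_sf_cv,\ f_aw),\ (E_{s'}v,\ f_cf_{a'}w)):\ v,w\in[0,1]\}.$$

Let $Q$ be the union of these polytopes.

Code a half-tape $a_1a_2\cdots$ by $\lim_k f_{a_1}\cdots f_{a_k}(0)$. An infinite computation then gives a chain. Conversely, define $\operatorname{word}(f_av)=a\operatorname{word}(v)$ for $v\in[0,1]$, and assign the word $000\cdots$ to points in none of the subintervals. This decoding turns every chain into an infinite computation. Q.E.D.

*Proof of Theorem 5.1.* Let $Q$ be as in the lemma. Each of its polytopes is the zero set of a maximum of finitely many rational affine functions, one of which is $0$. Let $\rho$ be the minimum of these maxima. Then $\rho\ge0$, its zero set is $Q$, and its level sets are bounded. Multiplying all constant terms by a new variable $a$ gives a piecewise linear function $\pi$ with

$$\pi(a,v,w)=a\rho(v/a,w/a)\qquad\text{for }a>0 .$$

Divide $\xi\in R^9$ into three blocks $(c_i,d_i)\in R\times R^2$, with $i$ taken modulo $3$. Put $\tau=-t$ and

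$$w_i=\big[\min(4\tau-5c_{i+2},\ 3c_{i+1}-4\tau,\ 3c_{i+2}-c_{i+1})\big]^+,$$

$$M_i=2c_{i+1}-6|c_{i+1}-2c_{i+2}|-\pi(c_{i+1},d_{i+1},2d_{i+2}).$$

Let the component of $\mu$ belonging to $c_i$ be $\min(8w_i,M_i^+)$. Let both components belonging to $d_i$ be $8w_i$. Block $i$ of $\mu$ vanishes outside the open set

$$W_i=\{5c_{i+2}<4\tau<3c_{i+1}<9c_{i+2}\}.$$

At a point of the closure of $W_i$, either $0<c_{i+2}<\tau<c_{i+1}$ or $t=c_{i+1}=c_{i+2}=0$. So two of the closures can meet only where $t=c_1=c_2=c_3=0$, and (8a)–(8c) hold. By Lemma 4.3, formula (9) defines a well-posed piecewise linear problem. By Theorem 3.1, it suffices to show that this problem has an absorbed path if and only if $Q$ has a chain.

*A chain gives an absorbed path.* Let $u^k$ be a chain, and put $s_k=2^{-k}$. We construct a $10$-path for $0\le\tau\le3s_1/8$. At $\tau=3s_k/8$, block $i$ will equal $s_i(1,u^i)$ for $i=k,k+1,k+2$.

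Keep blocks $k+1$ and $k+2$ fixed while $\tau$ decreases to $5s_k/16$. Then $M_k=s_k$, and $8w_k$ is a tent of height $s_k$. Tent moves take block $k$ to $s_{k+3}(1,u^{k+3})$. Next keep all blocks fixed while $\tau$ decreases to $3s_k/16=3s_{k+1}/8$. On this second interval all the $w_i$ vanish.

On both intervals, $g_{10}\ge c_{k+1}-\tau>0$. Repeating the construction gives a path that ends at $0\in K_{10}$.

*An absorbed path is a $10$-path ending at $0$.* Let an absorbed $j$-path end at $y$.

Suppose first that $t$ and all the $c_i$ vanish at $y$, so that $\mu(y)=0$. If $j<10$, then $y_j=0$. This is impossible, since $\xi_j\ge0$ on $K$ and $\xi_j$ increases strictly along the path. So $j=10$, and $g_{10}(y)=0$ gives $y=0$.

Otherwise $y$ lies in the closure of at most one $W_i$. If $y\notin K_{10}$, then near $y$ and for fixed $t$, the mapping $\xi\mapsto\xi-\mu$ is triangular with unit diagonal. It is thus a P-function.

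If $y\in K_{10}$, then $y$ lies in none of the closures. Indeed, at a point of $K$ in the closure of $W_i$ with $t<0$, we have $g_{10}\ge t+c_{i+1}>0$. At a point of $K_{10}$ with $t=0$, we have $\xi=0$. So near $y$ the mapping $g$ is linear and triangular with unit diagonal. In both cases Corollary 2.4 gives a contradiction.

*A $10$-path ending at $0$ gives a chain.* On an interval where $\mu_k=0$, the continuous nonnegative function $\xi_k$ is locally constant wherever it is positive. It is therefore constant there. So block $i$ changes only while the path is in $W_i$. Call a maximal time interval spent in some $W_i$ a *visit*.

Near each time $t<0$ the path meets at most one $W_i$. During that time $c_{i+1}$ and $c_{i+2}$ are constant, so at most one visit is involved. Thus the visits can accumulate only at $t=0$. A visit to $W_i$ ends when $4\tau=5c_{i+2}>0$. Since $e^T\xi\ge\tau>0$ for $t<0$, while $\xi\to0$, there are infinitely many visits.

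After a visit to $W_i$, and until the next visit begins, we have $4\tau\le5c_{i+2}$ and $\tau<c_{i+1}$. The first inequality prevents the next visit from being to $W_i$. The second prevents it from being to $W_{i+2}$. So we may number the visits consecutively in such a way that visit $k$ is to $W_k$, with indices modulo $3$.

Discard the first few visits, and let $s_k(1,u^k)$ be the value of block $k$ at the start of visit $k$. During visit $k$, the other two blocks equal $s_{k+1}(1,u^{k+1})$ and $s_{k+2}(1,u^{k+2})$. The definition of the sets $W_i$ gives $s_k>0$ and

$$r_k:=s_k/s_{k+1}\in(5/3,\ 3).$$

In particular, $c_k$ decreases from $s_k$ to $s_{k+3}$ over visit $k$. The quantity $M_k$ is constant during this visit. If $s_k>M_k$, then $c_k$ would never touch its obstacle and could not change. Hence $s_k\le M_k$. Dividing by $s_{k+1}$ and using $r_{k+1}<3$, we obtain

$$2-r_k\ \ge\ 2\,|2-r_{k+1}|+\rho\big(u^{k+1},\ 2u^{k+2}/r_{k+1}\big). \tag{10}$$

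It follows that $r_k\to2$, and that the last term of (10) tends to zero. The sequence $u^k$ is therefore bounded. By a diagonal argument, there are indices $k_\nu\to\infty$ such that $u^{k_\nu+i}$ converges for every $i\ge1$. By (10) and the continuity of $\rho$, the limits form a chain in $Q$. Q.E.D.

*Remark.* The obstacles in Theorem 5.1 need not be convex, and we do not know whether the theorem remains true for convex piecewise linear obstacles. Also, the equivalent obstacle produced by Theorem 3.1 is only shown to be continuous. We do not claim that it can be chosen convex or piecewise linear when $m$ is.
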